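# Uniform Interpolation in Local Theory Extensions and the Finite Cover Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local theory extensions by finitely many flat and linear clauses whose variables all occur below extension functions. For a complete base theory with quantifier elimination, we show that all such extensions have universally quantified general uniform interpolants if and only if the base theory does not have Keisler's finite cover property, and if and only if all of them have model companions. If the base theory is also universal, the same condition determines whether ordinary ground interpolants of a formula can always be replaced by a single uniform one. We also construct a local extension of linear real arithmetic which has ground interpolation but no uniform interpolation, and show that previously proposed sort restrictions do not guarantee uniform interpolants.

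## 1 Introduction

This paper determines over which base theories the elimination of symbols in a local theory extension always has a result that can be written as a universal sentence.

A uniform interpolant, or cover [8], of a ground formula $G$ captures all ground consequences of $G$ which avoid a given set of symbols. Calvanese, Ghilardi, Gianola, Montali and Rivkin related covers to model completions [3] and proved a combination theorem for convex theories [4]. Sofronie-Stokkermans [16] introduced *general* uniform interpolants, in which function symbols are eliminated as well as constants, and studied them in local extensions $\mathcal T_0\subseteq\mathcal T_0\cup\mathcal K$.

Her method eliminates function symbols when no axiom connects them with the retained ones. It eliminates constants below retained functions when these functions are uninterpreted, are definable, or obey certain sort restrictions. She also showed that ground uniform interpolants need not exist for a monotone function over linear arithmetic [16, Ex. 3], and suggested looking for finite representations of the infinite sets of consequences which arise.

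Ordinary ground interpolation does not imply uniform interpolation in general. Counterexamples are known for integer difference logic with free symbols [4] and for arrays [7]; see [13] for recent results on arrays. It is therefore natural to ask what causes the failure in a local extension, and whether the restrictions on $\mathcal K$ can be removed. We show that the answer is governed by one property of the base theory, the *finite cover property* of Keisler [10].

The closest earlier results concern model companions. These are known to exist for expansions by free symbols of model complete theories which eliminate "there are infinitely many" [17], for graphs omitting finitely many finite subgraphs [5], for Steiner quasigroups [2], and for generic incidence structures [6]. Lemma 1 of Cherlin, Shelah and Shi [5] is a precursor, for graphs, of our Theorem 4. Mutchnik [11, Prop. 2.1], generalizing a result of Poizat [12], obtained model companions for expansions of theories without the finite cover property by an equivalence relation subject to a universal constraint. The idea of using the absence of this property to express consistency by a single formula comes from that work. We apply it to arbitrary finite local extensions and to the elimination of functions, and we prove the converse.

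Our results, for the class of extensions described in the abstract, are the following.

- If $\mathcal T_0$ has quantifier elimination and does not have the finite cover property, then every ground formula has a universal general uniform interpolant, for every choice of retained symbols. A ground uniform interpolant, if there is one, is the solution of a single ordinary interpolation problem.
- Over *every* complete theory with quantifier elimination and the finite cover property, we construct an extension in which some formula has no universal uniform interpolant. If the base theory is universal, this formula nevertheless has ground interpolants for all its consequences. Together with the first result this gives an exact characterization (Theorem 9).
- Over linear real arithmetic, and over every stable universal theory among those in the previous item, we construct an extension which has ground interpolation for all formulae but does not have uniform interpolation.
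- We show that the first result fails for chains of two local extensions, and that its interpolants can require exponentially many terms. We also show that the sort restrictions of [16, Thm. 14] guarantee neither ground nor universal uniform interpolants.

*Structure of the paper.* Section 2 recalls the notions we use. Section 3 defines the interpolants and gives a criterion for their non-existence. Section 4 contains the elimination method, and Section 5 the counterexamples and the characterization. Section 6 discusses further limitations, and Section 7 concludes.

## 2 Preliminaries

We write $\overline x$ for a tuple and $\overline x\approx\overline y$ for componentwise equality. Ground formulae may contain constants from an infinite set $C$ of additional constants. Entailment modulo a theory $\mathcal T$ is written $\models_{\mathcal T}$. Signatures are one-sorted, except in Proposition 11.

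### 2.1 Logical Theories

**Model companions.** A model companion of $\mathcal T$ is a model complete theory with the same universal consequences as $\mathcal T$. We use three standard facts [9, Sect. 8.3].

- Modulo a model complete theory, every formula is equivalent to a universal one.
- A theory with quantifier elimination is model complete and has $\forall\exists$ axioms.
- A $\forall\exists$ theory has a model companion iff its existentially closed models form an elementary class.

**Amalgamation.** A theory has the amalgamation property if any two of its models with a common submodel embed, over that submodel, into a third model.

Suppose that $\mathcal A$ is an elementary substructure of $\mathcal B_1$ and of $\mathcal B_2$. Then, after renaming elements outside $\mathcal A$, the two structures have a common elementary extension $\mathcal N$ with the following property [9, Thm. 6.4.3]:

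**(H)** If $\mathcal N\models\alpha(\overline b_1,\overline b_2)$ with $\overline b_i$ in $\mathcal B_i$, then $\mathcal N\models\alpha(\overline b_1,\overline a)$ for some $\overline a$ in $\mathcal A$.

Such an $\mathcal N$ is called an *heir-coheir amalgam*. Applying (H) to equality gives $\mathcal B_1\cap\mathcal B_2=\mathcal A$.

**The finite cover property.** Let $\varphi(\overline x;\overline y)$ be a formula. We call $k\ge1$ a *bound for $\varphi$* if the following holds in every model of $\mathcal T_0$: a finite set of instances $\varphi(\overline x;\overline b)$ has a common solution whenever each subset of at most $k$ instances has one. The theory $\mathcal T_0$ has the *finite cover property* if some formula has no bound.

Countable, uncountably categorical theories do not have this property [10,14]. Examples are the theories of an infinite set, of nontrivial rational vector spaces, and of algebraically closed fields of a fixed characteristic. Linear real arithmetic $LI(\mathbb R)$ has it, because a closed interval has arbitrarily large minimal covers by open intervals.

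A formula $\lambda(\overline x,\overline y)$ has the *order property* if some model of $\mathcal T_0$ contains tuples $\overline a_i$, $i\in\mathbb N$, such that $\lambda(\overline a_i,\overline a_j)$ holds iff $i<j$. A complete theory is *stable* if no formula has the order property.

**Theorem 1 (Shelah [14, Thm. II.4.4]).** *Let $\mathcal T_0$ be a complete stable theory with the finite cover property. Then there is a formula $E(\overline x,\overline y;\overline z)$ such that:*

**(E)** *For every value of $\overline z$, $E$ defines an equivalence relation. For every $n$ there is a value of $\overline z$ for which the number of classes is finite and greater than $n$.*

### 2.2 Local Theory Extensions

Let $\mathcal T_0$ have signature $\Pi_0$, and let $\Sigma$ be a finite set of new function symbols of positive arity. An *extension term* is a term with root in $\Sigma$.

We consider finite sets $\mathcal K$ of universally closed clauses which are flat and linear, and in which every variable occurs below a symbol of $\Sigma$. Thus every clause has the form
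$$\delta(\overline z_1,\dots,\overline z_m,f_1(\overline z_1),\dots,f_m(\overline z_m)),$$
where $m\geq 1$, $\delta$ is a $\Pi_0$-clause, $f_i\in\Sigma$, and the $\overline z_i$ are disjoint tuples of distinct variables. These are the syntactic assumptions of [16, Thm. 7].

For a finite set $G$ of ground clauses, $\mathcal K[G]$ consists of the instances of $\mathcal K$ whose extension terms all occur in $G$. We call $\mathcal T=\mathcal T_0\cup\mathcal K$ a *finite local extension* if $\mathcal K$ is as above and $\mathcal T\cup G$ is satisfiable whenever $\mathcal T_0\cup\mathcal K[G]\cup G$ is.

**Recognizing locality.** A partial interpretation of $\Sigma$ on a model of $\mathcal T_0$ *weakly satisfies* $\mathcal K$ if each clause holds under every assignment for which all its extension terms are defined.

**Lemma 2 ([15]).** *Assume that, on every model of $\mathcal T_0$, every finite partial interpretation which weakly satisfies $\mathcal K$ extends to a total interpretation satisfying $\mathcal K$. Then the extension is local.*

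*Proof:* Take a model of $\mathcal T_0\cup\mathcal K[G]\cup G$, and restrict the extension functions to the arguments used in evaluating $G$. By flatness and linearity, every assignment which makes all extension terms of a clause defined comes from an instance in $\mathcal K[G]$. So the restriction weakly satisfies $\mathcal K$. Its completion satisfies $\mathcal K$ and $G$. □

In examples we use quantifier-free $\Pi_0$-formulae inside axioms, and we let different extension terms share variables. Such axioms are brought into the required form by passing to clauses and replacing repeated variables by copies, with equations between the copies as premises.

## 3 General uniform interpolation

Let $\mathcal T=\mathcal T_0\cup\mathcal K$, let $G$ be a ground formula, let $\Sigma_s\subseteq\Sigma$, and let $C_s\subseteq C$ be a set of constants of $G$. The *eliminated symbols* are those of $\Sigma_e=\Sigma\setminus\Sigma_s$ and of the set $C_e$ of the remaining additional constants of $G$.

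A *residue* of $G$ is a ground formula $\theta$ without eliminated symbols such that $G\models_{\mathcal T}\theta$. As in [3,16], a residue may contain constants which do not occur in $G$.

**Definition 1.** A sentence $\psi$ over $\Pi_0\cup\Sigma_s\cup C_s$ is a *(general) uniform interpolant* of $G$ w.r.t. $\Sigma_s\cup C_s$ if

1. $G\models_{\mathcal T}\psi$, and
2. $\psi\models_{\mathcal T}\theta$ for every residue $\theta$ of $G$.

We call $G$ *interpolable* w.r.t. $\Sigma_s\cup C_s$ if for every residue $\theta$ there is a ground formula $I$ over $\Pi_0\cup\Sigma_s\cup C_s$ with $G\models_{\mathcal T}I$ and $I\models_{\mathcal T}\theta$.

In [16] uniform interpolants are required to be ground. We also consider universal ones, which include the ground ones. A formula with a ground uniform interpolant is clearly interpolable.

We say that $\mathcal T$ has *ground interpolation* if every $G$ is interpolable whenever $\Sigma_s=\Sigma$ and $C_s\neq\emptyset$. It has *uniform quantifier-free interpolation* if in all these cases $G$ has a ground uniform interpolant. By a theorem of Bacsich [1], a universal theory with the amalgamation property has ground interpolation.

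Our lower bounds rest on the fact that a counterexample to a universal sentence inspects only a bounded number of function values. An *entry* of a structure is a pair $(f,\overline a)$, where $f\in\Sigma$ and $\overline a$ is a tuple of arguments for $f$.

**Definition 2.** Let $\Sigma_s=\Sigma$. An *$n$-obstacle* for $G$ is a $\mathcal T$-satisfiable ground formula $H$ without constants from $C_e$ such that:

1. $G\wedge H$ is $\mathcal T$-unsatisfiable.
2. For every model $\mathcal A$ of $\mathcal T$ and $H$, and every set $X$ of at most $n$ entries, $\mathcal A$ can be turned into a model of $\mathcal T$ and $G$ by changing only the constants in $C_e$ and the function values at entries outside $X$.

**Lemma 3.** *If $G$ has an $n$-obstacle, then every universal uniform interpolant of $G$ w.r.t. $\Sigma\cup C_s$ contains more than $n$ distinct extension terms. If $G$ has an $n$-obstacle for every $n$, then $G$ has no such interpolant, and $\mathcal T$ has no model companion.*

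*Proof:* Let $H$ be an $n$-obstacle. Let $\psi=\forall\overline z\,\chi$ be a universal sentence over $\Pi_0\cup\Sigma\cup C_s$ with at most $n$ extension terms, and assume $G\models_{\mathcal T}\psi$.

We claim that $H\models_{\mathcal T}\psi$. Take a model of $\mathcal T$ and $H$, and an assignment to $\overline z$. Evaluating $\chi$ uses a set $X$ of at most $n$ entries. Change the structure outside $X$ into a model of $\mathcal T$ and $G$. All terms of $\chi$ keep their values, and $\chi$ is true after the change. Hence it was true before, which proves the claim.

Now $\neg H$ is a residue of $G$. If $\psi$ were a uniform interpolant, we would obtain $H\models_{\mathcal T}\neg H$, although $H$ is satisfiable. This proves the statements about interpolants.

Finally, suppose that there are obstacles for all $n$ and that $\mathcal T^*$ is a model companion of $\mathcal T$. Write $G=G(\overline c,\overline e)$, where $\overline c$ lists $C_s$ and $\overline e$ lists $C_e$. Modulo $\mathcal T^*$, the formula $\exists\overline x\,G(\overline c,\overline x)$ is equivalent to a universal sentence $\psi(\overline c)$. Since $\mathcal T$ and $\mathcal T^*$ have the same universal consequences, $G\models_{\mathcal T}\psi$. By the claim, $H\models_{\mathcal T}\psi$ for a suitable obstacle $H$.

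Using the agreement of universal consequences again, $H$ is $\mathcal T^*$-satisfiable, $G\wedge H$ is not, and $H\models_{\mathcal T^*}\psi$. This is impossible, since $\psi\models_{\mathcal T^*}\exists\overline x\,G(\overline c,\overline x)$ and $\overline e$ does not occur in $H$. □

## 4 Base theories without the finite cover property

The method of [16] instantiates $\mathcal K$ with ground terms. We also form partial instances, in which some extension terms keep their variables. These terms stand for the terms of an unknown residue. In the resulting formulae no eliminated constant occurs below an extension function, so quantifier elimination in $\mathcal T_0$ applies.

**Algorithm 1 (elimination of functions and constants).**

*Input:* $\mathcal T_0\cup\mathcal K$, $G$, $\Sigma_s$, and $C_s$, listed as $\overline c$.

**Step 1.** Flatten and purify $G$ using fresh constants. This gives
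$$G'=G_0(\overline c,\overline e)\wedge\bigwedge_i f_i(\overline u_i)\approx v_i .$$
Here $G_0$ is a conjunction of clauses without extension symbols, $\overline e$ lists $C_e$ and the fresh constants, and $\overline u_i,v_i$ are taken from $\overline c,\overline e$.

**Step 2.** Let $\Phi$ be the conjunction of the following formulae.

- (a) $G_0$, and $\overline u_i\approx\overline u_j\to v_i\approx v_j$ whenever $f_i=f_j$.
- (b) $\overline w\approx\overline u_i\to f_i(\overline w)\approx v_i$ whenever $f_i\in\Sigma_s$, where $\overline w$ is a tuple of distinct variables.
- (c) All formulae obtained from a clause of $\mathcal K$ as follows. Select a nonempty set of its extension terms which includes all those with root in $\Sigma_e$. For each selected term $f(\overline w)$ choose an $i$ with $f_i=f$. Replace $f(\overline w)$ by $v_i$, and the other occurrences of $\overline w$ by $\overline u_i$.

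Let $\overline z$ be a nonempty tuple containing the variables of $\Phi$, and let $\overline t(\overline z)$ list its extension terms. By flatness and linearity, these terms have only variables as arguments. Their roots are in $\Sigma_s$. Hence
$$\Phi=\varphi(\overline e;\ \overline c,\overline z,\overline t(\overline z))$$
for a $\Pi_0$-formula $\varphi(\overline x;\overline y)$.

**Step 3.** Let $k$ be a bound for $\varphi$. Compute a quantifier-free formula $\mathcal T_0$-equivalent to $\exists\overline x\bigwedge_{j=1}^k\varphi(\overline x;\overline y_j)$.

**Step 4.** Substitute $(\overline c,\overline z_j,\overline t(\overline z_j))$ for $\overline y_j$, where $\overline z_1,\dots,\overline z_k$ are disjoint copies of $\overline z$. Call the result $\chi$.

*Output:* $\psi=\forall\overline z_1\dots\overline z_k\,\chi$.

**Theorem 4.** *Assume that $\mathcal T_0$ has quantifier elimination and does not have the finite cover property. Let $\mathcal T$ be a finite local extension of $\mathcal T_0$. For all $G$, $\Sigma_s$ and $C_s$, the sentence $\psi$ of Algorithm 1 is a universal uniform interpolant of $G$ w.r.t. $\Sigma_s\cup C_s$.*

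*Proof:* By construction, $\psi$ contains only the permitted symbols.

(1) Every model of $\mathcal T$ and $G$ expands to a model of $G'$. In this expansion $\Phi$ holds for all values of $\overline z$. Thus $\overline e$ is a witness for $\overline x$ in Step 3, whatever the values of $\overline z_1,\dots,\overline z_k$. Hence $G\models_{\mathcal T}\psi$.

(2) Let $\theta$ be a residue. We may assume that it does not contain the fresh constants of Step 1. Suppose that $\mathcal A$ is a model of $\mathcal T$, $\psi$ and $\neg\theta$. Flatten and purify $\neg\theta$ with further fresh constants, obtaining
$$H=H_0\wedge\bigwedge_j g_j(\overline u'_j)\approx v'_j,\qquad g_j\in\Sigma_s,$$
and expand $\mathcal A$ to a model of $H$.

Let $S$ be a finite nonempty subset of $\mathcal A$ containing the values of the constants of $H$. Consider the finitely many instances
$$\varphi(\overline x;\ \overline c^{\mathcal A},\overline a,\overline t^{\mathcal A}(\overline a)),\qquad \overline a\in S^{|\overline z|}.$$
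Since $\mathcal A\models\psi$, any $k$ of them have a common solution. Since $k$ is a bound for $\varphi$, all of them have a common solution. Interpret $\overline e$ by this solution; this does not affect $H$. Now every formula in (a)–(c) holds in $\mathcal A$ whenever its variables take values in $S$.

Let $\mathcal B$ be obtained from $\mathcal A$ by redefining each $f_i(\overline u_i)$ to be $v_i$. By (a), $\mathcal B$ is well defined and satisfies $G'$. By (b), no value $g_j(\overline u'_j)$ is changed, so $\mathcal B\models H$.

We show that $\mathcal B\models\mathcal K[G'\wedge H]$. Consider an instance of a clause $D$ in this set. Select those extension terms of $D$ which are instantiated to one of the terms $f_i(\overline u_i)$. The others are instantiated to terms $g_j(\overline u'_j)$, so their roots are in $\Sigma_s$.

*Case 1:* No term is selected. Then the instance has the same truth value in $\mathcal B$ as in $\mathcal A$, and $\mathcal A\models\mathcal K$.

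*Case 2:* Some term is selected. The selection determines a formula in (c). Give its remaining variables the values of the corresponding tuples $\overline u'_j$, which lie in $S$. The formula is then true in $\mathcal A$. In $\mathcal B$ the selected terms have the values $v_i$, and the other terms have the same values as in $\mathcal A$. So the instance is true in $\mathcal B$.

By locality, $G'\wedge H$ is $\mathcal T$-satisfiable. Hence so is $G\wedge\neg\theta$, which contradicts the choice of $\theta$. □

**Remark 1.** Every extension symbol of $\psi$ occurs in $G$ or shares a clause of $\mathcal K$ with an extension symbol of $G$. In [16, Thm. 7(2)], residues may also use a set $\Sigma_i$ of symbols which have neither property and which are excluded from the interpolant. This variant is covered by retaining $\Sigma_s\cup\Sigma_i$.

**Corollary 5.** *Under the assumptions of Theorem 4, let $\theta_G$ be obtained from $\chi$ by replacing its variables with fresh constants. A ground formula $I$ over $\Pi_0\cup\Sigma_s\cup C_s$ is a uniform interpolant of $G$ iff*
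$$G\models_{\mathcal T}I\quad\text{and}\quad I\models_{\mathcal T}\theta_G .$$
*Hence $G$ has a ground uniform interpolant iff it is interpolable. In particular, if $\mathcal T$ has ground interpolation, then it has uniform quantifier-free interpolation.*

*Proof:* The formula $\theta_G$ is a residue of $G$, so the condition is necessary. Conversely, the fresh constants do not occur in $I$. Therefore $I\models_{\mathcal T}\theta_G$ implies $I\models_{\mathcal T}\psi$, and $\psi$ entails every residue. □

**Corollary 6.** *Under the assumptions of Theorem 4, $\mathcal T$ has a model companion.*

*Proof:* For each quantifier-free formula $G(\overline y,\overline x)$, Theorem 4 with $\Sigma_s=\Sigma$ gives a universal uniform interpolant $\psi_G(\overline y)$. Let $\mathcal T^*$ consist of $\mathcal T$ and all sentences
$$\forall\overline y\,(\psi_G(\overline y)\to\exists\overline x\,G(\overline y,\overline x)).$$
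Since $\mathcal T$ has $\forall\exists$ axioms, it suffices to show that $\mathcal T^*$ axiomatizes its existentially closed models.

Let $\mathcal A$ be existentially closed, with $\mathcal A\models\psi_G(\overline a)$. If the diagram of $\mathcal A$ were $\mathcal T$-inconsistent with $G(\overline a,\overline e)$, compactness would give a residue which is false in $\mathcal A$. So $G(\overline a,\overline x)$ has a solution in a model of $\mathcal T$ extending $\mathcal A$, and hence in $\mathcal A$.

Conversely, let $\mathcal A\models\mathcal T^*$, and let $G(\overline a,\overline x)$ have a solution in a model $\mathcal B\supseteq\mathcal A$ of $\mathcal T$. The universal formula $\psi_G(\overline a)$ holds in $\mathcal B$, hence in $\mathcal A$. So there is a solution in $\mathcal A$. □

**Remark 2.** Assume in addition that quantifier elimination and the bounds $k$ are effective, and that ground satisfiability in $\mathcal T_0$ is decidable. Then $\psi$ is computable, and ground entailment in $\mathcal T$ is decidable by locality. By Corollary 5, one can decide whether a given ground formula is a uniform interpolant, and find one by enumeration whenever one exists.

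For the theory of an infinite set one can take $k=n^n(nm+1)^n$, where $n=|\overline x|\ge1$ and $m=|\overline y|$. The argument is the branching argument of [5, Lemma 1].

Take a finite set of instances without a common solution, and fix one of the at most $n^n$ equality patterns for $\overline x$. Given a partial assignment, complete it with fresh elements according to the pattern, and record an instance which this completion violates. Any solution of that instance with the same pattern which extends the partial assignment must send a further variable to one of the $m$ parameters of the instance. Starting with the empty assignment, branch on these at most $nm$ choices. The resulting tree has at most $(nm+1)^n$ nodes, and the recorded instances have no common solution with the chosen pattern.

**Example 1.** Let $\mathcal T_0$ be the theory of an infinite set, $\Sigma=\Sigma_s=\{f,g\}$, and $\mathcal K=\{f(x)\approx f(y)\to x\approx y\}$. The extension is local by Lemma 2. Let $G=(f(e)\approx a\wedge g(e)\approx b)$ and $C_s=\{a,b\}$. After simplification, Step 2 gives
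$$(z\approx e\leftrightarrow f(z)\approx a)\wedge(z\approx e\to g(z)\approx b).$$
The output is $\mathcal T$-equivalent to $\forall z\,(f(z)\approx a\to g(z)\approx b)$.

The quantifier cannot be avoided. The term algebra over $a,b$ can be extended by an element $e$ with $f(e)=a$, and we may choose either $g(e)=b$ or $g(e)=a$. The first extension satisfies $G$, while the second violates the interpolant. Both satisfy the same ground formulae over $f,g,a,b$.

## 5 Base theories with the finite cover property

We now show that the assumption in Theorem 4 is necessary. In the constructions of this section all extension symbols occur in $G$ and are retained, so only constants are eliminated.

### 5.1 Unstable base theories

As in [16, Ex. 3], the first construction uses an infinite descending orbit. In an arbitrary unstable theory, however, the order may be defined only on tuples and only along a sequence which is not definable. We therefore let the extension choose a chain, together with a *partial* predecessor function on it. Partiality is what makes the extension local.

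**Theorem 7.** *Let $\mathcal T_0$ be any theory in which a quantifier-free formula has the order property. Then there are a finite local extension $\mathcal T$, a ground formula $G$ and a set $C_s$ such that $G$ is interpolable w.r.t. $\Sigma\cup C_s$ but has no universal uniform interpolant. Moreover, $\mathcal T$ has no model companion.*

*Proof:* Let $\lambda$ have the order property. Replacing it by $\lambda(\overline x,\overline y)\wedge\neg\lambda(\overline y,\overline x)$, we may assume that it is asymmetric. Add a dummy first coordinate to both tuples, and write $\overline x\prec\overline y$ for the resulting formula on $r$-tuples. We write $\preceq$ for "$\prec$ or equal".

Let $\Sigma=\{s_1,\dots,s_r\}$ consist of $r$-ary functions, and put $s(\overline x)=(s_1(\overline x),\dots,s_r(\overline x))$. Call $\overline x$ *active* if
$$\mathsf{Act}(\overline x):=\bigwedge_{i=1}^r s_i(\overline x)\not\approx x_1$$
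holds. The set $\mathcal K$ expresses the following axiom, whose conclusion is quantifier-free:

> If $\overline x,\overline y,\overline z$ are active, then $\prec$ is a strict linear order on $\{\overline x,\overline y,\overline z,s(\overline x),s(\overline y),s(\overline z)\}$, and in this set $s(\overline x)$ is the immediate predecessor of $\overline x$.

Let $L$ be the set of active tuples together with their images under $s$. Then $\mathcal K$ holds iff $\prec$ linearly orders $L$ and $s$ maps each active tuple to its immediate predecessor in $L$.

**Claim 1:** The extension is local.

Given a partial interpretation which weakly satisfies $\mathcal K$, set each undefined value $s_i(\overline x)$ to $x_1$. A tuple is then active only if all its $s_i$-values were already defined. So $\mathcal K$ holds, and Lemma 2 applies.

Let $\overline a,\overline c,\overline e$ be $r$-tuples of constants, and let $C_s$ consist of $\overline a$ and $\overline c$. Define $G$ and, for $m\ge1$, $P_m$ by
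$$\begin{aligned}
G&:=\mathsf{Act}(\overline a)\wedge\mathsf{Act}(\overline c)\wedge\mathsf{Act}(\overline e)\wedge\neg\mathsf{Act}(s(\overline e))\wedge\overline a\prec s(\overline e)\wedge\overline e\preceq\overline c,\\
P_m&:=\mathsf{Act}(\overline a)\wedge\bigwedge_{j<m}\mathsf{Act}(s^j(\overline c))\wedge s^m(\overline c)\approx\overline a .
\end{aligned}$$
In any model we write $\overline c_j$ for $s^j(\overline c)$.

**Claim 2:** Each $G\wedge P_m$ is $\mathcal T$-unsatisfiable, and $P_{n+2}$ is an $n$-obstacle for $G$.

In a model of $P_m$, the elements $\overline b\in L$ with $\overline a\prec\overline b\preceq\overline c$ are exactly $\overline c_0,\dots,\overline c_{m-1}$, and all of them are active. The formula $G$ requires an inactive element $s(\overline e)$ in this range. Thus $G\wedge P_m$ is unsatisfiable.

To satisfy $P_m$, take a linearly ordered sequence $\overline b_0\prec\dots\prec\overline b_{m+1}$ in a model witnessing the order property. This model is infinite. So we can choose the dummy coordinates successively such that the first coordinate of $\overline b_{j+1}$ does not occur in $\overline b_j$. Put $s(\overline b_{j+1})=\overline b_j$, make all other tuples inactive, and let $\overline a=\overline b_1$ and $\overline c=\overline b_{m+1}$.

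Now take any model of $\mathcal T$ and $P_{n+2}$, and a set $X$ of at most $n$ entries. One of the distinct tuples $\overline c_1,\dots,\overline c_{n+1}$, say $\overline c_j$, is not the argument of an entry in $X$. Make it inactive by changing $s_1(\overline c_j)$. The remaining active tuples keep their values, so $\mathcal K$ still holds. Then $G$ holds with $\overline e=\overline c_{j-1}$. This proves Claim 2.

By Lemma 3, it remains to show that $G$ is interpolable. All formulae in the set
$$\Gamma:=\{\mathsf{Act}(\overline a),\ \mathsf{Act}(\overline c),\ \overline a\prec\overline c\}\cup\{\neg P_m\mid m\ge1\}$$
are consequences of $G$, and their additional constants are in $C_s$.

**Claim 3:** Every model $\mathcal A$ of $\mathcal T\cup\Gamma$ is a substructure of a model of $\mathcal T$ in which $G$ holds for some value of $\overline e$.

Suppose that $\overline c_0,\dots,\overline c_j$ are active and $\overline a\prec\overline c_j$. Then $\overline a\preceq\overline c_{j+1}$, and $\neg P_{j+1}$ gives $\overline a\prec\overline c_{j+1}$. Consequently, if there is a least $j$ for which $\overline c_j$ is inactive, then $G$ holds in $\mathcal A$ with $\overline e=\overline c_{j-1}$.

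Otherwise $\overline c_0\succ\overline c_1\succ\cdots$ is an infinite sequence of active tuples above $\overline a$. Let $L^+$ consist of the elements of $L$ which lie above some $\overline c_j$, and let $L^-=L\setminus L^+$. The elements of $L^-$ lie below all $\overline c_j$. We have $\overline a\in L^-$ and $\overline c\in L^+$.

If $\overline b\in L^+$ is active, then $s(\overline b)\in L^+$. Indeed, $\overline c_j\prec\overline b$ implies $\overline c_{j+1}\prec\overline c_j\preceq s(\overline b)$.

Let $\mathcal N$ be an ultrapower of the $\Pi_0$-reduct of $\mathcal A$ by a nonprincipal ultrafilter on $\mathbb N$. Let $\overline u$ and $\overline v$ be the tuples represented by $(\overline c_j)_j$ and $(\overline c_{j+1})_j$. Since the $\overline c_j$ are distinct, neither tuple lies in $\mathcal A^r$. By Łoś's theorem, no coordinate of $\overline v$ equals $u_1$, and $L\cup\{\overline v,\overline u\}$ is linearly ordered as
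$$L^-\prec\overline v\prec\overline u\prec L^+ .$$

Extend $s$ to $\mathcal N$ by putting $s(\overline u)=\overline v$ and making all other new tuples inactive. No pair $s(\overline b)\prec\overline b$ with $\overline b$ active in $\mathcal A$ is separated by the new elements. So $\mathcal K$ holds, and $G$ holds with $\overline e=\overline u$. This proves Claim 3.

Let $\theta$ be a residue of $G$. Since $\theta$ is ground and does not contain $\overline e$, Claim 3 gives $\Gamma\models_{\mathcal T}\theta$. By compactness, a finite conjunction of formulae in $\Gamma$ entails $\theta$. This conjunction is the required ground interpolant. □

### 5.2 Stable base theories and the characterization

**Theorem 8.** *Let $\mathcal T_0$ be a complete theory with quantifier elimination in which a formula $E$ satisfies (E). Then $\mathcal T_0$ has a finite local extension $\mathcal T$ which has no model companion, and in which some ground formula has no universal uniform interpolant. If $\mathcal T_0$ is universal, then $\mathcal T$ has ground interpolation.*

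*Proof:* We may assume that $E$ is quantifier-free and that $\overline z$ is nonempty. All models of $\mathcal T_0$ are infinite. Let $\Sigma=\{f\}$, write $R(\overline x,\overline z)$ for $f(\overline x,\overline z)\approx x_1$, and let $\mathcal K$ express
$$E(\overline x,\overline y;\overline z)\wedge R(\overline x,\overline z)\to R(\overline y,\overline z).$$

A partial interpretation weakly satisfies $\mathcal K$ iff, for each $\overline z$, the defined truth values of $R(\cdot,\overline z)$ agree on each class. The missing values of $f$ can then be chosen so that $R(\cdot,\overline z)$ is constant on each class. Thus every such partial interpretation, finite or not, can be completed. By Lemma 2, the extension is local.

Let $G=R(\overline e,\overline c)$, and let $C_s$ consist of $\overline c$. Given $n$, choose $m>n$ such that $E$ has exactly $m$ classes for some parameter. Let $H$ state that $\overline d_1,\dots,\overline d_m$ is a system of representatives for $E(\cdot,\cdot;\overline c)$ and that $\neg R(\overline d_i,\overline c)$ holds for all $i$. By quantifier elimination, $H$ can be taken to be ground.

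The formula $H$ is satisfiable and contradicts $G$. In a model of $H$, any $n$ entries leave some class of $E(\cdot,\cdot;\overline c)$ untouched. Making $R(\cdot,\overline c)$ true on that class yields a model of $\mathcal K$ and $G$. So $H$ is an $n$-obstacle, and Lemma 3 applies.

Now let $\mathcal T_0$ be universal. By [1], it suffices to prove the amalgamation property. Let $\mathcal A\subseteq\mathcal B_1,\mathcal B_2$ be models of $\mathcal T$. By quantifier elimination, the inclusions are elementary for the $\Pi_0$-reducts. Let $\mathcal N$ be an heir-coheir amalgam of these reducts. Since $\mathcal B_1\cap\mathcal B_2=\mathcal A$, the union of the two interpretations of $f$ is a partial function on $\mathcal N$.

Let $(\overline b_1,\overline d)$ be in $\mathcal B_1$ and $(\overline b_2,\overline d)$ in $\mathcal B_2$, with $E(\overline b_1,\overline b_2;\overline d)$. Then $\overline d$ is in $\mathcal A$. By (H), the common class of $\overline b_1$ and $\overline b_2$ contains a tuple $\overline a$ from $\mathcal A$. Both $R(\overline b_1,\overline d)$ and $R(\overline b_2,\overline d)$ are therefore equivalent to $R(\overline a,\overline d)$. Hence the union weakly satisfies $\mathcal K$, and its completion is an amalgam. □

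**Theorem 9.** *Let $\mathcal T_0$ be a complete theory with quantifier elimination. The following are equivalent:*

1. *$\mathcal T_0$ does not have the finite cover property.*
2. *In every finite local extension of $\mathcal T_0$, every ground formula has a universal uniform interpolant w.r.t. every $\Sigma_s\cup C_s$.*
3. *Every finite local extension of $\mathcal T_0$ has a model companion.*

*If $\mathcal T_0$ is universal, they are also equivalent to:*

4. *In every finite local extension of $\mathcal T_0$, every ground formula which is interpolable w.r.t. $\Sigma_s\cup C_s$ has a ground uniform interpolant w.r.t. $\Sigma_s\cup C_s$.*

*Proof:* By Theorem 4 and Corollaries 5 and 6, (1) implies (2), (3) and (4).

Assume that (1) fails. If $\mathcal T_0$ is unstable, then by quantifier elimination a quantifier-free formula has the order property. Theorem 7 then refutes (2), (3) and (4). If $\mathcal T_0$ is stable, Theorems 1 and 8 refute (2) and (3), and also (4) when $\mathcal T_0$ is universal. □

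### 5.3 Arithmetic base theories

Theorem 7 provides one interpolable formula. Over arithmetic we can make all formulae interpolable. The counting argument below follows the counterexample for integer difference logic in [4]. Here the base theory may be dense and convex, and the discrete structure is supplied by the extension.

**Theorem 10.** *Let $\mathcal T_0$ be a consistent universal theory with quantifier elimination which contains the axioms of ordered abelian groups with a constant $1>0$; for instance, let $\mathcal T_0=LI(\mathbb R)$. Then $\mathcal T_0$ has a finite local extension by one unary function which has ground interpolation, but in which some ground formula has no universal uniform interpolant.*

*Proof:* Write $\mathsf{Cov}(x)$ for $f(x)\le x<f(x)+1$. Let $\mathcal K$ consist of
$$\begin{aligned}
\mathsf{Cov}(x)\wedge f(x)\le y<f(x)+1&\ \to\ f(y)\approx f(x),\\
\mathsf{Cov}(x)\wedge\mathsf{Cov}(y)\wedge f(x)<f(y)&\ \to\ f(x)+1\le f(y).
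\end{aligned}$$

The *tiles* of a partial interpretation are the intervals $[f(x),f(x)+1)$ for which $f(x)$ is defined and $\mathsf{Cov}(x)$ holds. Weak satisfaction of $\mathcal K$ means that distinct tiles are disjoint, and that $f$ has the value $t$ wherever it is defined on a tile $[t,t+1)$.

Any such partial interpretation can be completed. Put $f(z)=t$ on each tile $[t,t+1)$, and $f(z)=z+1$ at the remaining undefined points. This creates no new tiles. So the extension is local.

Let $G=(0\le e<c)\wedge\neg\mathsf{Cov}(e)$ and $C_s=\{c\}$. The formula
$$H=(c\approx n+1)\wedge\bigwedge_{i=0}^n f(i)\approx i$$
is satisfiable and contradicts $G$. In a model of $H$, any $n$ entries miss one of the tiles $[i,i+1)$ with $0\le i\le n$. Redefining $f(z)=z+1$ on this tile and putting $e=i$ gives a model of $\mathcal K$ and $G$. By Lemma 3, $G$ has no universal uniform interpolant.

For ground interpolation we again prove amalgamation. Let $\mathcal A\subseteq\mathcal B_1,\mathcal B_2$ be models of $\mathcal T_0\cup\mathcal K$, and let $\mathcal N$ be an heir-coheir amalgam of their $\Pi_0$-reducts.

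Suppose that a tile $[t,t+1)$ of one $\mathcal B_i$ contains, in $\mathcal N$, an element $b$ of the other. Then $|t-b|<1$. By (H), some $a\in\mathcal A$ is at distance less than $1$ from $t$ or from $b$. So $|t-a|<2$, and one of $a-1,a,a+1,a+2$ lies in the tile. At this element of $\mathcal A$ the function $f$ has the value $t$. Hence the tile is a tile of $\mathcal A$, and thus of both structures.

If a tile of $\mathcal B_1$ meets a tile of $\mathcal B_2$, then one contains the left endpoint of the other, so the same argument applies. It follows that the union of the two interpretations of $f$ weakly satisfies $\mathcal K$. Its completion is an amalgam. □

## 6 Further limitations

We first consider the size of the interpolants in Theorem 4, and then chains of extensions.

**Example 2.** Extend the theory of algebraically closed fields of characteristic $0$ by an uninterpreted unary function $f$. Let $C_s=\{c\}$ and
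$$G_n=(f(e_0)\approx0)\wedge\bigwedge_{i<n}(e_{i+1}\approx e_i\cdot e_i)\wedge(e_n\approx c).$$
Let $H$ state that $c\approx1$, that $d_1,\dots,d_{2^n}$ are distinct roots of $x^{2^n}=1$, and that $f(d_j)\approx1$ for all $j$. Then $H$ contradicts $G_n$, but changing $f$ to $0$ at any one root allows us to satisfy $G_n$. So $H$ is a $(2^n-1)$-obstacle.

By Theorem 4, $G_n$ has a universal uniform interpolant w.r.t. $\{f,c\}$. By Lemma 3, every such interpolant contains at least $2^n$ distinct $f$-terms. It is therefore exponentially large even if common subterms are shared.

**Example 3.** Let $\mathcal T_0$ be the theory of an infinite set, and let $\mathcal T_1$ be its extension by an uninterpreted binary function $g$. The formula $g(x,y)\approx x$ has the order property in $\mathcal T_1$. Theorem 7 gives a finite local extension $\mathcal T_2$ of $\mathcal T_1$ in which an interpolable formula has no universal uniform interpolant. Thus Theorem 4 and Corollaries 5 and 6 fail for chains $\mathcal T_0\subseteq\mathcal T_1\subseteq\mathcal T_2$ of two local extensions, even over an infinite set.

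**Sort restrictions.** Conditions (A1) and (A2) of [16] require that the arguments of retained functions have sorts which are not the output sort of any function of positive arity. This prevents the nesting of retained functions. It does not remove the effect of the finite cover property.

We use the base theory of [16, Ex. 5], the disjoint combination of an infinite set (sort $\mathsf p$) and $LI(\mathbb R)$ (sort $\mathsf n$).

**Proposition 11.** *Let $\Sigma=\Sigma_s=\{f,g,h\}$, with all three functions of arity $\mathsf p\to\mathsf n$, and let*
$$\mathcal K=\{\,y\approx y'\wedge g(y)<f(x)\to h(y')\le f(x)\,\}.$$
*This extension is local and satisfies (A1) and (A2). The formula $G=(a\le f(e))\wedge(f(e)\le b)$ has no universal uniform interpolant, and hence no ground one, w.r.t. $\Sigma\cup\{a,b\}$.*

*Proof:* Conditions (A1) and (A2) hold with $S_1=\{\mathsf p\}$, $S_2=\{\mathsf n\}$, $\mathcal K_s=\mathcal K$ and $\mathcal K_1=\emptyset$.

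The axiom says that no value of $f$ lies in an open interval $(g(y),h(y))$. To complete a finite partial interpretation, choose the missing values of $g$ and $h$ so that the new intervals are empty. Then choose the missing values of $f$ above the finitely many nonempty intervals. The proof of Lemma 2 does not depend on the number of sorts, so the extension is local.

Suppose that $\psi$ is a universal uniform interpolant with $n$ extension terms. Let $\mathcal A$ have the domains $\mathbb N$ and $\mathbb R$, with $a=1$, $b=n+1$ and $f$ constantly $0$. Put $g(i)=i-1$ and $h(i)=i+1$ for $1\le i\le n+1$, and let $g$ and $h$ be $0$ elsewhere. Then $\mathcal A\models\mathcal K$.

The $n+1$ nonempty intervals cover $[a,b]$. The ground formula which records their endpoints, using fresh constants of sort $\mathsf p$, and the values of $a$ and $b$ therefore contradicts $G$. Its negation is a residue, so $\mathcal A\not\models\psi$.

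An assignment falsifying the matrix of $\psi$ uses function values at no more than $n$ arguments. Choose $i\in\{1,\dots,n+1\}$ different from these. Redefine $h(i)=g(i)$ and $f(i)=i$, and put $e=i$. The point $i$ lies in none of the remaining intervals. So we obtain a model of $\mathcal K$ and $G$ in which $\psi$ is false, a contradiction. □

**Remark 3.** Proposition 13 of [16], and Theorem 14 of [16] as it is applied in Example 5 there, consequently need an additional assumption. In our example the procedure returns $a\le b$. This formula does not entail the residue $\neg(g(d)<a\wedge b<h(d))$, where $d$ is a new constant.

The proof in [16] instantiates $\mathcal K_s$ with a finite set of terms. It uses both that this set contains the retained extension terms of the residue, and that the instances share no constant outside $C_s$ with the residue. Both steps are justified for residues without new constants of sort $\mathsf p$. They cannot both be justified for the residue above, which Definition 2 of [16] admits.

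## 7 Conclusions

For complete base theories with quantifier elimination, the finite cover property marks exactly where universal uniform interpolation in finite local extensions stops. In its absence, no separation of the axioms, sort restriction or definability assumption is needed, and finding a ground uniform interpolant is one ordinary interpolation problem. In its presence, there is always a finite local extension in which no universal sentence captures the residues of some formula.

One question remains open. For the universal base theories in Theorems 8 and 10, the counterexample has ground interpolation as a theory. For an arbitrary unstable base theory, we have shown only that the particular formula in Theorem 7 is interpolable. We do not know whether every complete, unstable, universal theory with quantifier elimination has a finite local extension with ground interpolation but without uniform quantifier-free interpolation.
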